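# Certified Gradients of Smoothed Probabilistic Programs without Sampling, in Time Polynomial in the Information Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm that encloses the exact probabilities and gradients of a loop-free Gaussian probabilistic program whose tests and nonlinear operations act on noisy readings of the state. Programs in the language of DeGAS take this form after smoothing. The number of arithmetic operations is polynomial in the size and numerical scale of the program, the inverse additive error, and the *information width*. The width is the exponential of a high quantile of the information that past readings carry about future ones.

The cost is therefore also polynomial in the size of the smallest finite-state model that reproduces the readings to a suitable inverse-polynomial error, although the algorithm never constructs that model. It is fully polynomial, in any state dimension, for a class of feedback loops with bounded inputs and power-law memory. Some of these loops require $e^{\Omega(\sqrt L)}$ states over a horizon $L$. Under a separate bound on interactions across time, we also obtain relative errors for arbitrarily unlikely evidence.

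## 1 Introduction

Tuning the parameters of a probabilistic program requires gradients of probabilities. These are usually estimated by sampling, which gives statistical guarantees only. Randone, Doz, Tribastone and Bortolussi [1] proposed a sample-free alternative, DeGAS. It smooths the program and differentiates the moment-matching Gaussian mixture semantics SOGA [2].

Two problems remain. First, DeGAS differentiates an approximation, with no bound on its distance from the exact semantics. Second, the mixture can double at each test, so a controller that runs for $L$ steps can produce $2^L$ components. Pruning is the suggested remedy, and it adds a second uncontrolled error. Grid abstractions [3,4] have error bounds and scale well in $L$, but their size is exponential in the number of variables.

This raises the question: *when can the true gradient be computed in polynomial time without sampling?* We prove that it suffices for the program to carry little information from its past to its future. We measure this by a number $K$, the information width (Definition 1). For smoothed programs, in the normal form of Section 3, the results are as follows.

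- Probabilities and their gradients can be enclosed in intervals of length $\eta$ with $\mathrm{poly}(|P|,S,K,1/\eta)$ operations (Theorem 3). Here $|P|$ is the size of the program, and $S$ bounds its numerical magnitudes, including the inverse noise level. The algorithm is not told $K$.
- The width is at most four times the number of states of any sufficiently accurate finite-state model of the readings (Proposition 1). It can be superpolynomially smaller (Proposition 3).
- The width is polynomial for linear plants of any dimension under finite-state control with bounded inputs and a fixed level of sensor noise, if the impulse response decays as $t^{-3/2}$ and the noise covariance as $t^{-1}$ (Proposition 2).
- If observations confine the readings and the interaction across every time cut is logarithmic, then the log-probability of the evidence and its gradient can be approximated in polynomial time, however small that probability is (Theorem 4).

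Replacing $\mathrm{poly}(K)$ by $K^{o(1)}$ on a Turing machine would prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$ (Proposition 4).

The algorithm propagates a Gaussian mixture and prunes it after each reading. The difficulty is that an accurate pruning may keep atypical components, and the mixture may then be hard to prune later. Our main idea is a pruning rule that preserves the joint law of the future readings *and of their log-likelihoods*. The rule thereby preserves the information bound itself, without knowing what certifies that bound.

**Structure of the paper.** Section 2 discusses earlier work. Section 3 defines the programs, the width and the pruned semantics. Section 4 states the main theorems, and Section 5 evaluates them on classes of programs. Section 6 concludes. The proofs are in the Appendix.

## 2 Related Work

Gaussian mixture semantics were introduced in [2], with an asymptotic convergence theorem, and made differentiable in [1]. Mixtures are commonly reduced by merging close components [5] or keeping the heaviest ones [6]. Our aim is to bound both the final error and the size of the mixture over a whole execution.

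Guaranteed bounds can be computed by partitioning the state space [3,4] or the space of traces [7]. In the worst case these partitions are exponential in the respective dimension. For discrete programs, inference is fixed-parameter tractable under structural width bounds [8]. Information width depends only on the law of the readings. Braverman, Schneider and Rojas [9] earlier proposed measuring the memory of a noisy system by mutual information, in a study of the space needed to compute its long-run behaviour. Barvinok [10] approximates high-dimensional Gaussian integrals deterministically, in quasi-polynomial time, when the log-integrand is a sum of local terms with small Lipschitz constants. Our integrands are discontinuous.

The closest algorithm is the sequential kernel herding of Lacoste-Julien, Lindsten and Bach [11], which replaces resampling in a particle filter by greedy selection in a Hilbert space [12]. Its analysis assumes that the transition densities have finite nuclear norm for the chosen kernel. The error bound contains a product of such norms and can be exponential in the horizon. We use the same greedy step, a deterministic form of Maurey's argument [13]. What we add is a localized kernel for which errors accumulate additively, and a proof that it keeps the mixture compressible.

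Three other ingredients are classical. Conditioning on the readings to obtain Gaussian components is the idea of mixture Kalman filters [14]. That about $e^I$ random components approximate a mixture carrying information $I$ is the soft covering principle [15,16]. Gradients are expressed through the likelihood-ratio identity [17]. To our knowledge, no earlier deterministic algorithm for these programs has cost polynomial in the information width, even for values alone.

## 3 Syntax and Semantics

**Notation.** We write $\varphi$ for the standard Gaussian density in any dimension, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural. Vectors in $\mathbb R^{L-t}$ have coordinates $m[t+1],\dots,m[L]$, and $m_{>\tau}$ is the subvector of coordinates after $\tau$. An *operation* is a real arithmetic operation, a comparison, or an evaluation of $\sqrt{\cdot}$, $\exp$, $\log$ or the Gaussian distribution function.

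### 3.1 Syntax

**Normal form.** A program $P$ has a vector $x\in\mathbb R^n$ of variables, initially Gaussian, and a control state $q$ in a finite set $Q$, initially $q_0$. It performs $L$ rounds. Round $t$ is

$$
\begin{aligned}
&y_t := c_t^\top x+e_t; &&\text{(reading)}\\
&\texttt{observe}\ \ r_t(q,y_t)=1; &&\text{(conditioning)}\\
&(q,u_t) := \big(\mathrm{next}_t(q,y_t),\ \mathrm{out}_t(q,y_t)\big); &&\text{(branching)}\\
&x := A_tx+B_tu_t+f_t. &&\text{(affine update)}
\end{aligned}
$$

The $e_t$ and $f_t$ are fresh independent Gaussians, possibly degenerate. For each $t$ and $q$, the real line is divided into finitely many intervals. On each interval, $\mathrm{next}_t\in Q$ and $r_t\in\{0,1\}$ are constant, and $\mathrm{out}_t\in\mathbb R^k$ is a polynomial in $y_t$ of degree at most two.

**Parameters.** The coefficients $c_t,A_t,B_t$ and the means and covariances of all the Gaussians are $C^1$ functions of a parameter vector $\theta$. Their values and first derivatives at the point of interest are part of the input. The functions $r_t,\mathrm{next}_t,\mathrm{out}_t$ do not depend on $\theta$. A parametric threshold is expressed by subtracting it from the reading. The size $|P|$ counts all rounds, variables, control states, intervals, parameters and coefficients.

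**Smoothing.** Unrolling the affine updates gives

$$y=g+Hu,\qquad g\sim\mathcal N(\mu,\Sigma). \tag{1}$$

Here $y\in\mathbb R^L$, $u=(u_1,\dots,u_L)$, and the $1\times k$ block $H_{js}$ vanishes for $j\le s$. **We assume throughout that $\Sigma$ is nonsingular.** This holds if every $e_t$ has standard deviation at least $\epsilon>0$.

Appendix A puts the programs of [1] in this form. It adds such noise to the operands of tests, observations, products and assignments within branches. All our guarantees concern the exact semantics of the resulting program. A model already in normal form with nonsingular $\Sigma$ needs no further smoothing.

**Scale.** The input includes a number $S\ge2$ that bounds:

- the norms of $\mu,\Sigma,\Sigma^{-1},H$, and of the first partial derivatives of $\mu,\Sigma,H$;
- the absolute values of the coefficients of every $\mathrm{out}_t$;
- the moments $(\mathbb E\,y_t^8)^{1/8}$.

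*Example 1.* Let $x$ hold the temperatures at $n$ locations in a building. A thermostat reads $y_t=c^\top x-20+e_t$. It switches on when $y_t<-1$ and off when $y_t>1$, and $u_t\in\{0,1\}$ is its new state. The plant evolves by $x:=Ax+\theta bu_t+f_t$, and we observe $|y_t|\le3$ in every round. The program has exponentially many paths, and a grid on its state space is exponential in $n$. Here $H_{js}=\theta\,c^\top A^{j-s-1}b$ is the impulse response.

### 3.2 Semantics

**Exact semantics.** Let $p$ be the density of the readings when the observations are ignored, and let $q_t$ be the control state after round $t$. The quantity of interest is

$$Z(\theta)=\mathbb E\prod_{t=1}^L r_t(q_{t-1},y_t).$$

Path, safety and reachability probabilities have this form, and posterior probabilities are ratios of two such quantities. To compute derivatives we also use *weighted* programs. In these, $r_t$ takes values in $[0,1]$ and is a polynomial of degree at most four on each interval.

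**Definition 1.** The *information width* $K_\delta(P)$ is the least integer $K\ge1$ with the following property. For every $1\le t<L$ there is a probability density $R_t$ on $\mathbb R^{L-t}$ such that

$$\Pr\big[\,p(y_{>t}\mid y_{\le t})>K\,R_t(y_{>t})\,\big]\le\delta. \tag{2}$$

Take $R_t$ to be the marginal density of the future. Then (2) says that the pointwise mutual information between past and future exceeds $\log K$ with probability at most $\delta$. In particular, the width is finite for every $\delta>0$. It does not depend on the weights $r_t$.

**Configurations.** Let $W$ be the inverse of the lower triangular Cholesky factor of $\Sigma$. Let $\mathbf e_s$ be the $s$-th unit vector and $H_s$ the $s$-th block column of $H$. Put

$$a_s(q,y)=W\big((y-\mu_s)\mathbf e_s-H_s\,\mathrm{out}_s(q,y)\big).$$

This vector vanishes before coordinate $s$, and its coordinate $s$ is $W_{ss}(y-\mu_s)$.

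A *configuration* at time $t$ is a pair $(q,m)\in Q\times\mathbb R^{L-t}$. Configurations evolve as a Markov chain. From $(q,m)$ at time $t-1$, the chain takes the step

$$y_t\sim\mathcal N\big(\mu_t+m[t]/W_{tt},\ W_{tt}^{-2}\big),\qquad q_t=\mathrm{next}_t(q,y_t),\qquad m_t=\big(m-a_t(q,y_t)\big)_{>t}. \tag{3}$$

Write $z_t=\big(\sum_{s>t}a_s(q_{s-1},y_s)\big)_{>t}$ and $D_t=\prod_{s>t}W_{ss}$.

**Lemma 1.** *Start the chain at time $t$ from any configuration $(q,m)$.*

1. *We have $z_t\sim\mathcal N(m,I)$, and $z_\tau-m_\tau=(z_t-m)_{>\tau}$ for all $\tau\ge t$.*
2. *We have $z_t=\Psi_{t,q}(y_{>t})$ for a bijection $\Psi_{t,q}$ that does not depend on $m$ and multiplies Lebesgue measure by $D_t$. Hence $y_{>t}$ has density $p_{q,m}=D_t\,\varphi(\Psi_{t,q}(\cdot)-m)$.*
3. *Started from $(q_0,0)$ at time $0$, the chain generates the readings of $P$.*

A finite weighted list $\nu$ of configurations thus specifies, for each control state, a Gaussian mixture describing the future. We write $\nu[f]$ for the weighted sum of a function $f$ over the list.

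**The herded semantics.** Fix a trial width $K\ge1$ and an accuracy $\eta\in(0,1)$. Set

$$\kappa=\frac{\eta}{14L^2},\qquad K'=Ke^{\sqrt{2\log(1/\kappa)}},\qquad \rho^2=8\log(16K'),$$

$$M=\lceil4K'\log(1/\kappa)\rceil,\qquad N=\lceil128\,L\rho^2e^{\rho^2}/\kappa^2\rceil .$$

First replace each $r_t$ by zero outside $[-Y,Y]$, where $Y=SL/\kappa$. By Markov's inequality this lowers $Z$ by at most $\kappa$.

For $v,z\in\mathbb R^{L-t}$, $w\in\mathbb R$ and $t\le\tau\le L$, define

$$\ell_{\tau,v}(z)=z_{>\tau}\cdot v_{>\tau}-\tfrac12|v_{>\tau}|^2,\qquad G_{\tau,v}(z,w)=\varphi(z-v)\,\varphi\big(w-\ell_{\tau,v}(z)\big).$$

Thus $G_{\tau,v}$ is the joint density of $z\sim\mathcal N(v,I)$ and a noisy copy of the log-likelihood ratio of its tail $z_{>\tau}$. With the reference density $\gamma(z,w)=\rho^{-2}\varphi(z)\varphi(w/\rho^2)$, put

$$\mathcal K_t(v,v')=\sum_{\tau=t}^{L}\int\frac{G_{\tau,v}\,G_{\tau,v'}}{\gamma}\,dz\,dw. \tag{4}$$

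This is the inner product of the feature vectors $F_v=(G_{\tau,v}/\gamma)_\tau$ in a direct sum of copies of $L^2(\gamma)$. The integrals converge for $|v|,|v'|\le\rho$ (Lemma 3). Each integrand is the exponential of a quadratic polynomial, so (4) has a closed form.

Let $\nu_0$ be the configuration $(q_0,0)$ with weight one. Round $t$ applies three operators.

- **Branch.** For each $q$, divide $[-Y,Y]$ into cells that refine the intervals of the program and on which $a_t(q,\cdot)$ varies by at most $\kappa$. Choose a point in each cell. Replace every configuration by one child per cell, obtained from (3) with $y_t$ equal to the chosen point. The child's weight is the parent's weight times the integral of $r_t$ over the cell under the Gaussian in (3). Call the resulting list $\tilde\nu_t$.
- **Cover.** For each $q$, repeat the following $M$ times. Among the means that occur with $q$ in $\tilde\nu_t$, choose a centre $c$ whose closed ball of radius $\rho$ contains the largest unassigned weight. Make the unassigned configurations in that ball a cluster. At the end, discard all unassigned configurations, and let $d_t$ be their total weight.
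- **Herd.** In a cluster with centre $c$ and weight $\omega>0$, let $\bar F$ be the weighted average of the vectors $F_{m-c}$. Choose members $m^1,\dots,m^N$ successively, allowing repetition. At step $l$, choose $m^l$ to minimize $\|\sum_{j\le l}(F_{m^j-c}-\bar F)\|$. Give each chosen member weight $\omega/N$. These members, over all clusters, form $\nu_t$.

In the last round only Branch is applied. Let $\hat Z$ be the total weight of $\tilde\nu_L$. The semantics is the interval

$$[\![P]\!]^{K,\eta}=\Big[\hat Z-2L\kappa,\ \ \hat Z+3L\kappa+\sum_{t<L}d_t\Big].$$

## 4 Properties of $[\![\cdot]\!]^{K,\eta}$

**Soundness.** The interval is correct for every trial width.

**Theorem 1.** *For every weighted program and all $K,\eta$, the interval $[\![P]\!]^{K,\eta}$ contains $Z$. It is computed deterministically with $\mathrm{poly}(|P|,S,K,1/\eta)$ operations, and each $\nu_t$ has $O(|Q|K^{10}L^6/\eta^3)$ components.*

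**Completeness.** The harder statement is that little weight is discarded. If (2) holds, most of the true means $m_t$ lie in a few balls of radius $\rho$. Otherwise the future would identify too many different pasts. The algorithm, however, holds a repeatedly pruned list, and accuracy of the mixture does not keep its means in those balls.

*Example 2.* Consider the uniform mixture of the $2d$ Gaussians $\mathcal N(\pm a\mathbf e_i,I)$ in $\mathbb R^d$. Its $\chi^2$-divergence from $\mathcal N(0,I)$ is $(\cosh(a^2)-1)/d$. For any $a$ and large enough $d$, it is an excellent approximation of a single Gaussian. Yet its means are far from the origin and from each other.

The coordinate $w$ in (4) deals with this. The probability that (2) fails at a later time $\tau$ is controlled by an integral against $G_{\tau,v}$. Herding approximately preserves all such integrals at once, whatever the densities $R_\tau$ are.

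**Theorem 2.** *If $K\ge K_\delta(P)$, then $[\![P]\!]^{K,\eta}$ has length at most $4L\delta+\eta$.*

**Gradients.** Cover and Herd are discontinuous in $\theta$, so we do not differentiate them. We write the derivative of the exact semantics as a linear combination of weighted programs, all with the same width as $P$. This gives our main result.

**Theorem 3.** *There are an absolute constant $c$ and a deterministic algorithm with the following property. Given a program $P$ in normal form, a point $\theta$, a scale $S$ and $\eta\in(0,1)$, the algorithm returns intervals of length at most $\eta$ that contain $Z(\theta)$ and each $\partial Z/\partial\theta_i$. It uses*

$$\mathrm{poly}\big(|P|,\ S,\ K_\delta(P),\ 1/\eta\big)$$

*operations, where $\delta=(\eta/(|P|S))^c$. The width is taken at the point $\theta$ only, and it is not part of the input.*

**Unlikely evidence.** Theorem 3 yields posterior probabilities when $\eta$ is small compared with the probability of the evidence. Long observed trajectories can have exponentially small probability. For them we need a worst-case hypothesis in place of (2).

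Put $v_t=(y_t-\mu_t,u_t)$. Suppose that the observations enforce $|v_t|\le\beta$ for some $\beta\le S$. Define

$$J_{sj}=[\mathbf e_s,-H_s]^\top\,\Sigma^{-1}\,[\mathbf e_j,-H_j],\qquad \Lambda=\beta^2\max_t\sum_{s\le t<j}\|J_{sj}\| .$$

**Theorem 4.** *Under this hypothesis, if $Z>0$, then $\log Z$ and its partial derivatives can be computed deterministically within $\eta$ using $e^{O(\Lambda)}\mathrm{poly}(|P|,S,1/\eta)$ operations. The bound does not depend on $Z$.*

## 5 Analytical Evaluation

**Comparison with abstractions.** A *finite-state abstraction* is a Markov chain, possibly time-dependent, whose transitions emit $y_1,\dots,y_L$ according to arbitrary densities. Its *error* is the $L^1$ distance between the density of the emitted sequence and $p$.

With $K$ states, that density has the form $\sum_{j\le K}\alpha_j(y_{\le t})\psi_j(y_{>t})$ for every $t$. The next result also allows signed terms, so it covers spectral and other linear representations.

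**Proposition 1.** *Suppose that, for every $t$, the density $p$ is within $\delta$ in $L^1$ of a sum of $K$ products $\alpha_j(y_{\le t})\psi_j(y_{>t})$ of integrable functions. Then $K_{3\delta}(P)\le4K$.*

The algorithm of Theorem 3 therefore competes, up to a polynomial, with every abstraction of error $\delta/3$, even one that is hard to find.

**Cyber-physical systems.** The width can also be bounded from the coefficients of the program.

**Proposition 2.** *Let $0<\delta<1$.*

1. *Every program with $n\ge1$ variables has $K_\delta(P)\le(|P|S/\delta)^{O(n)}$.*
2. *If $\Sigma\succeq\sigma^2I$ and $|u_t|\le1$ always, then $K_\delta(P)\le\lceil|Q|(2/\delta)^9e^{5\mathcal E}\rceil$, where*
$$\mathcal E=\max_t\Big[\sigma^{-4}\sum_{s\le t<j}\Sigma_{js}^2+\sigma^{-2}\sum_{j>t}\Big(\sum_{s\le t}|H_{js}|\Big)^2\Big].$$

The first bound recovers the familiar behaviour of grids. The second does not involve $n$.

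**Corollary 1.** *Fix $C,\sigma>0$, and consider programs with $\Sigma\succeq\sigma^2I$ and $|u_t|\le1$. The following tasks take $(|P|S/\eta)^{O(1)}$ operations, with an exponent that depends only on $C$ and $\sigma$.*

1. *Computing $Z$ and its gradient within $\eta$, if $|\Sigma_{js}|\le C(j-s)^{-1}$ and $|H_{js}|\le C(j-s)^{-3/2}$ for $j>s$.*
2. *Computing $\log Z$ and its gradient within $\eta$, if $Z>0$, the observations enforce $|y_t-\mu_t|\le C$, and $|\Sigma_{js}|,|H_{js}|\le C(1+|j-s|)^{-2}$ for all $j,s$.*

This applies to Example 1 under the stated decay conditions, for a building of any size. The first part cannot be obtained by abstracting the law of the readings.

**Proposition 3.** *For every power of two $n\ge4$, there is a program with $L=2n$ rounds that satisfies the conditions of Corollary 1(1) with $C=2$ and $\sigma^2=1/2$, and has $\mathcal E\le4$. Every finite-state abstraction of it with error at most $1/n$ has at least $e^{\sqrt n/4-5/2}$ states.*

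**Dependence on the width.** A substantially better dependence on $K$ would settle an open problem in circuit complexity.

**Proposition 4.** *Fix $c>0$. Suppose that a deterministic Turing machine approximates $Z$ within $1/10$ for all programs with rational data. Suppose its running time is $K_\delta(P)^{o(1)}$ times a polynomial in $S$ and the input length, where $\delta=(|P|S)^{-c}$. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

## 6 Conclusions

For smoothed loop-free Gaussian programs of polynomial scale and polynomial information width, exact probabilities and gradients can be enclosed in deterministic polynomial time. Neither the number of paths nor the dimension of the state causes an exponential cost by itself.

The exponents in our bounds are large, and we have not implemented the algorithm. The cost is polynomial in the inverse noise level, so the results do not cover the limit of vanishing smoothing. Also, a branch that changes the linear dynamics of many variables is translated into many readings, which can make the width large. It remains open whether such branches can be treated directly, using components with different covariances.

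# Appendix

## A Translation into Normal Form

The language of [1] has affine assignments, products, Gaussian mixture assignments, tests and observations. Order the nodes of the control-flow graph topologically, and let the control state record the node to be executed next. Each node is given a block of rounds. If control is elsewhere, the block outputs $u=0$, has $r=1$ and leaves $q$ unchanged. Every reading includes fresh noise $e\sim\mathcal N(0,\epsilon^2)$.

- **Test or observation $x_i\bowtie c$.** Read $x_i-c+e$ and compare it with a constant threshold. The threshold may include the predicate relaxation of [1]. Equalities are relaxed to intervals.
- **Affine assignment $x_i:=E$**, where $E$ may contain a fresh Gaussian. Outside all branches, absorb it into the affine updates. Inside a branch, read $y=E-x_i+e$, output $u=y$, and add $u$ to $x_i$.
- **Product $x_i:=x_jx_l$.** Read $y_+=x_j+x_l+e$ and $y_-=x_j-x_l+e'$. Add the outputs $y_+^2/4$ and $-y_-^2/4$ to a temporary variable that is initially zero. Then assign that variable to $x_i$.
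- **Mixture assignment with positive weights.** Choose the component by successive tests on fresh standard Gaussians, with the appropriate quantiles as thresholds. Then perform an affine assignment.

The result has polynomial size and satisfies $\Sigma\succeq\epsilon^2I$. This smoothing is similar to that of [1] but not identical, since it also perturbs the operands of tests and products. The scale need not be polynomial, for instance under repeated squaring.

## B Proofs

### B.1 Proof of Lemma 1

Abbreviate $a_s=a_s(q_{s-1},y_s)$. By (3), $m_\tau=m_{>\tau}-\big(\sum_{t<s\le\tau}a_s\big)_{>\tau}$. This gives $z_\tau-m_\tau=(z_t-m)_{>\tau}$.

Take $\tau=s-1$. Then coordinate $s$ of $z_t-m$ is $W_{ss}(y_s-\mu_s)-m_{s-1}[s]$. By (3), this is standard normal conditionally on the earlier readings. Hence $z_t\sim\mathcal N(m,I)$.

Coordinate $s$ of $z_t$ is $W_{ss}y_s$ plus a function of $q,y_{t+1},\dots,y_{s-1}$. So $\Psi_{t,q}$ is a triangular bijection. By Fubini's theorem it multiplies measure by $D_t$.

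Finally, $\Psi_{0,q_0}(y)=W(y-\mu-Hu)$. This vector is standard normal under the chain and, by (1), under the program. The two laws of $y$ therefore agree. ∎

### B.2 Tests

In B.2–B.4 the weights $r_t$ are the truncated ones. For a function $f$ of configurations at time $t$, put

$$(T_tf)(q,m)=\mathbb E\big[r_t(q,y_t)\,f(q_t,m_t)\big],$$

with the expectation over the step (3). Let $V_t=T_{t+1}\cdots T_L1$. Then $V_0(q_0,0)$ is the truncated value of $Z$.

Fix arbitrary probability densities $R_\tau$ on $\mathbb R^{L-\tau}$, for $1\le\tau<L$. For a configuration at time $\tau$, define

$$U_\tau(q,m)=\Pr\big[e^{\zeta}\,p_{q,m}(y_{>\tau})>K'R_\tau(y_{>\tau})\big],$$

where $y_{>\tau}\sim p_{q,m}$ and $\zeta\sim\mathcal N(0,1)$ are independent. For $t\le\tau$, put $U_{\tau,t}=T_{t+1}\cdots T_\tau U_\tau$.

The *tests at time $t$* are $V_t$ and the functions $U_{\tau,t}$. They take values in $[0,1]$, and $T_t$ maps tests at time $t$ to tests at time $t-1$.

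**Lemma 2.** *Let $f$ be a test at time $t$, and fix $q\in Q$ and $c\in\mathbb R^{L-t}$. There are $\tau\in\{t,\dots,L\}$ and a measurable function $h$ with values in $[0,1]$ such that*

$$f(q,c+v)=\int h\,G_{\tau,v}\,dz\,dw\qquad\text{for all }v.$$

*Moreover, $f(q,\cdot)$ is 1-Lipschitz.*

*Proof.* Run the chain from $(q,c+v)$, and put $z=z_t-c$. By Lemma 1, $z\sim\mathcal N(v,I)$. All later readings, control states and weights are functions of $z$, and these functions do not depend on $v$. For $f=V_t$, take $\tau=L$ and $h=\prod_{s>t}r_s$.

Now let $f=U_{\tau,t}$. Lemma 1 gives

$$p_{q_\tau,m_\tau}(y_{>\tau})=D_\tau\,\varphi\big((z-v)_{>\tau}\big)=D_\tau\,\varphi(z_{>\tau})\,e^{\ell_{\tau,v}(z)}.$$

Put $w=\ell_{\tau,v}(z)+\zeta$, so that $(z,w)$ has density $G_{\tau,v}$. By the Markov property, we may take

$$h(z,w)=\mathbf 1\big[D_\tau\varphi(z_{>\tau})e^{w}>K'R_\tau(y_{>\tau})\big]\prod_{t<s\le\tau}r_s .$$

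This function does not depend on $v$.

For the last claim, suppose $|v|\le1$. Under $G_{\tau,v}$, the variable $\ell_{\tau,v}(z)$ has mean $|v_{>\tau}|^2/2$ and variance $|v_{>\tau}|^2$. Hence

$$\mathrm{KL}(G_{\tau,v}\,\|\,G_{\tau,0})=\tfrac12|v|^2+\tfrac12\mathbb E\,\ell_{\tau,v}^2\le\tfrac98|v|^2 .$$

Pinsker's inequality gives $|f(q,c+v)-f(q,c)|\le\sqrt{\mathrm{KL}/2}\le|v|$. For $|v|>1$ this bound is trivial. Since $c$ is arbitrary, the claim follows. ∎

**Lemma 3.** *If $t\ge1$ and $|v|\le\rho$, then $\|F_v\|^2\le128\,L\rho^2e^{\rho^2}$.*

*Proof.* For $s\ge1$ and real $\ell$, completing the square gives

$$\int\frac{\varphi(w-\ell)^2}{s^{-1}\varphi(w/s)}\,dw=\frac{s^2}{\sqrt{2s^2-1}}\,e^{\ell^2/(2s^2-1)}\le s\,e^{\ell^2/s^2}.$$

Also, $\varphi(z-v)^2/\varphi(z)=e^{|v|^2}\varphi(z-2v)$. Taking $s=\rho^2$, we obtain

$$\int \frac{G_{\tau,v}^2}{\gamma}\le\rho^2e^{\rho^2}\,\mathbb E\,e^{X^2/\rho^4},\qquad X\sim\mathcal N\big(\tfrac32b,\ b\big),\quad b=|v_{>\tau}|^2\le\rho^2 .$$

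Put $\lambda=1-2b/\rho^4$. Since $\rho^2\ge4$, we have $\lambda\ge1/2$. The expectation equals $\lambda^{-1/2}\exp\big(9b^2/(4\rho^4\lambda)\big)$, which is at most $\sqrt2\,e^{9/2}<128$. There are at most $L$ values of $\tau$. ∎

**Lemma 4** (herding [12,13]). *Let $\bar F$ be a convex combination of finitely many vectors of norm at most $b$ in a Hilbert space. The average of $N$ of these vectors, chosen greedily as in Herd, is within $b/\sqrt N$ of $\bar F$.*

*Proof.* Let $e$ be the current sum of deviations from $\bar F$. If $F$ is drawn according to the convex weights, then

$$\mathbb E\|e+F-\bar F\|^2=\|e\|^2+\mathbb E\|F-\bar F\|^2\le\|e\|^2+b^2 .$$

The greedy choice does at least as well. After $N$ steps, $\|e\|^2\le Nb^2$. ∎

### B.3 Proof of Theorem 1

No operator increases the total weight, so every list has weight at most one. Let $f$ be a test at time $t$.

Compared with the exact step, Branch keeps the control state and moves the mean by at most $\kappa$. Since $f$ is 1-Lipschitz,

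$$\big|\tilde\nu_t[f]-\nu_{t-1}[T_tf]\big|\le\kappa. \tag{5}$$

Consider a cluster with centre $c$ and weight $\omega$. By Lemma 2, $f(q,m)$ is the inner product of $F_{m-c}$ with a fixed vector. That vector has norm $\|h\|_{L^2(\gamma)}\le1$. By Lemmas 3 and 4, Herd changes the contribution of the cluster by at most $\omega\kappa$. Discarding lowers the sum by an amount between $0$ and $d_t$. Therefore

$$\tilde\nu_t[f]-d_t-\kappa\le\nu_t[f]\le\tilde\nu_t[f]+\kappa. \tag{6}$$

Apply (5) and (6) to $f=V_t$ and sum over the rounds. This gives

$$V_0(q_0,0)-2L\kappa-\sum_{t<L}d_t\le\hat Z\le V_0(q_0,0)+2L\kappa .$$

Since $V_0(q_0,0)\le Z\le V_0(q_0,0)+\kappa$, the interval contains $Z$.

Each $\nu_t$ has at most $|Q|MN$ components. We have $e^{\rho^2}=(16K')^8$, and $K'/K$ grows more slowly than any power of $1/\kappa$. Hence $MN=O(K^{10}L^6/\eta^3)$.

On each program interval within $[-Y,Y]$, the map $a_t(q,\cdot)$ has Lipschitz constant at most $\sqrt S\,(1+3\sqrt k\,S^2Y)$. Thus polynomially many cells suffice. Their weights are combinations of truncated univariate Gaussian moments of order at most four. Cover needs only pairwise distances, and Herd needs only the Gram matrix (4). Every step therefore takes polynomially many operations. ∎

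### B.4 Proof of Theorem 2

Choose the densities $R_\tau$ as in (2). Call a configuration at time $\tau$ *typical* if $U_\tau(q,m)\le1/4$.

*Step 1: most of $\tilde\nu_\tau$ is typical.* Run the exact chain from $(q_0,0)$. By Lemma 1, $p_{q_\tau,m_\tau}$ is the conditional density $p(\,\cdot\mid y_{\le\tau})$. The event that defines $U_\tau$ implies either the event in (2) or $\zeta>\sqrt{2\log(1/\kappa)}$. Since the weights are at most one,

$$U_{\tau,0}(q_0,0)\le\delta+\kappa .$$

Apply (5) to $U_{\tau,t}$ for $t\le\tau$, and the upper bound in (6) for $t<\tau$. This gives

$$\tilde\nu_\tau[U_\tau]\le\delta+2L\kappa .$$

The earlier losses $d_t$ do not appear in this bound, so they do not compound. By Markov's inequality, the atypical configurations of $\tilde\nu_\tau$ have total weight at most $4\delta+8L\kappa$.

*Step 2: few typical means are far apart.* Fix $q$, and let $\tilde R$ be the image under $\Psi_{\tau,q}$ of the probability measure with density $R_\tau$.

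The event $\zeta\ge0$ has probability $1/2$ and is independent of $y_{>\tau}$. So if $(q,m)$ is typical, then $p_{q,m}>K'R_\tau$ holds with $p_{q,m}$-probability at most $1/2$. It follows that, for every Borel set $E$,

$$\mathcal N(m,I)(E)\le\tfrac12+K'\tilde R(E). \tag{7}$$

Suppose there were $\lfloor4K'\rfloor+1$ typical means at pairwise distances greater than $\rho$. A sample from the Gaussian centred at one of them is at least as close to a given other one with probability at most $e^{-\rho^2/8}=1/(16K')$. Each Gaussian therefore gives probability at least $3/4$ to its own open Voronoi cell.

By (7), each of these cells has $\tilde R$-measure at least $1/(4K')$. The cells are disjoint and there are more than $4K'$ of them, which is a contradiction.

*Step 3: Cover finds the typical weight.* Among the typical means that occur with $q$ in $\tilde\nu_\tau$, take a maximal set with pairwise distances greater than $\rho$. By Step 2 it has at most $4K'$ elements. By maximality, its closed $\rho$-balls cover all these means.

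Let $b$ be the atypical weight with control state $q$, and let $\omega$ be the weight with that control state still unassigned. If $\omega>b$, one of these balls contains unassigned weight at least $(\omega-b)/(4K')$. The greedy choice removes at least as much.

After $M$ steps, the excess of the unassigned weight over $b$ is thus at most $e^{-M/(4K')}\le\kappa$ times the initial weight. Summing over $q$ and using Step 1 gives

$$d_\tau\le4\delta+9L\kappa .$$

The interval has length at most $5L\kappa+4L\delta+9L^2\kappa\le4L\delta+\eta$. ∎

### B.5 Proof of Theorem 3

*The derivative.* The output vector $u$ is a function of $y$ that does not depend on $\theta$. Put $e=y-\mu-Hu$. By Lemma 1,

$$p_\theta(y)=(2\pi)^{-L/2}(\det\Sigma)^{-1/2}\exp\big(-\tfrac12e^\top\Sigma^{-1}e\big). \tag{8}$$

Write $\partial=\partial/\partial\theta_i$. The score $\mathcal S=\partial\log p_\theta$ is

$$\mathcal S=-\tfrac12\operatorname{tr}(\Sigma^{-1}\partial\Sigma)+\tfrac12e^\top\Sigma^{-1}(\partial\Sigma)\Sigma^{-1}e+e^\top\Sigma^{-1}\big(\partial\mu+(\partial H)u\big).$$

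This is a quadratic polynomial in $(y,u)$, with coefficients bounded by $\mathrm{poly}(|P|,S)$. The outputs grow at most quadratically in the readings. The bound on eighth moments therefore gives $\mathbb E\,\mathcal S^2\le\mathrm{poly}(|P|,S)$.

To justify differentiation under the integral, use (1) and induction on $t$. They show that $|y_t|$ is bounded by a polynomial in $|g|$, locally uniformly in $\theta$. So all moments of $y$ and $\mathcal S$ are locally bounded in $\theta$. By Cauchy–Schwarz, the integral of $|\partial p_\theta|$ outside a large ball is small, locally uniformly in $\theta$. Inside the ball, $\partial p_\theta(y)$ is continuous in $\theta$, uniformly in $y$.

Hence $\theta\mapsto\partial p_\theta$ is continuous in $L^1$. Fubini's theorem and the fundamental theorem of calculus now show that $Z$ is $C^1$, with

$$\partial Z=\mathbb E\Big[\mathcal S\prod_tr_t\Big]. \tag{9}$$

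*Reduction to weighted programs.* Let $\bar r_t$ be $r_t$ truncated to $[-Y_1,Y_1]$. Replacing $r_t$ by $\bar r_t$ changes (9) by at most $(\mathbb E\,\mathcal S^2)^{1/2}(LS^8/Y_1^8)^{1/2}$. This is at most $\eta/4$ for some $Y_1=\mathrm{poly}(|P|,S,1/\eta)$ with $Y_1\ge1$.

On the truncated range, write the $j$-th scalar coordinate of $(y,u)$ as $3SY_1^2(2b_j-1)$. Then $b_j\in[0,1]$. Moreover, $b_j$ depends only on $(q_{t-1},y_t)$ for a single round $t$, and it is piecewise quadratic in $y_t$.

The score is a linear combination of the functions $1$, $b_j$ and $b_jb_{j'}$. The absolute values of its coefficients sum to at most some $C_1=\mathrm{poly}(|P|,S,1/\eta)$ with $C_1\ge1$.

Each of these functions can be absorbed into the weights $\bar r_t$ of at most two rounds. The result is a weighted program with the same readings, and hence the same width, as $P$. Evaluate each of these programs with accuracy $\eta/(4C_1)$. Combine the intervals linearly, and widen the result by $\eta/4$ on each side.

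By Theorem 1, the resulting interval contains $\partial Z$ for every $K$. If $K\ge K_\delta(P)$, then by Theorem 2 its length is at most $4LC_1\delta+3\eta/4$. This is at most $\eta$ for $\delta=(\eta/(|P|S))^c$, with $c$ a sufficiently large absolute constant. The same bound on the length holds for $Z$ itself, evaluated with the same accuracy.

Finally, try $K=1,2,4,\dots$ until all the intervals have length at most $\eta$. This stops at some $K\le2K_\delta(P)$. ∎

### B.6 Proof of Theorem 4

We first approximate $Z$ within a factor $e^{\pm\eta}$. We allow weighted programs whose weights vanish wherever the original ones do. By (8),

$$Z=(2\pi)^{-L/2}(\det\Sigma)^{-1/2}\int\prod_tr_t\ \exp\Big(-\tfrac12\sum_{s,j}v_s^\top J_{sj}v_j\Big)\,dy .$$

*Discretization.* For each $t$ and $q$, divide the intervals accepted by the original observation into cells of length at most $\Delta$. Choose a point in each cell. Replacing every reading by the chosen point keeps the control path unchanged. It changes the exponent by at most $\Delta\cdot\mathrm{poly}(|P|,S)$, and we choose $\Delta$ so that this is at most $\eta/2$.

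Give each cell the weight $\int r_t\,dy$. Within a factor $e^{\pm\eta/2}$, the integral is now a finite sum of nonnegative terms, indexed by sequences of cells.

*Prefixes.* A prefix of length $t$ has a control state $q$ and a *field* $\xi=(\xi_j)_{j>t}$, where $\xi_j=\sum_{s\le t}J_{js}v_s$. Its weight is the product of its cell weights and of the exponential terms with both indices at most $t$. The sum over all completions of the prefix is this weight multiplied by

$$X_t(q,\xi)=\sum_{v}\pi_q(v)\exp\Big(-\sum_{j>t}\xi_j\cdot v_j\Big).$$

Here $v=(v_j)_{j>t}$ ranges over the completions from $q$, and $\pi_q(v)\ge0$ does not depend on $\xi$.

*Pruning.* Put $\lambda_j=\sum_{s\le t}\|J_{js}\|$, and omit the indices with $\lambda_j=0$. Then $|\xi_j|\le\beta\lambda_j$ and $\beta^2\sum_j\lambda_j\le\Lambda$. Consider the positive semidefinite kernel

$$\mathcal K(\xi,\xi')=\exp\Big(\sum_j\xi_j\cdot\xi'_j/\lambda_j\Big).$$

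Its feature vectors at the fields have norm at most $e^{\Lambda/2}$. So do its feature vectors at the points $\xi^v=(-\lambda_jv_j)_j$. The exponential in $X_t$ equals $\mathcal K(\xi,\xi^v)$, and it is at least $e^{-\Lambda}$.

By Lemma 4, we can herd any weighted list of prefixes with control state $q$ down to $N=\lceil(4Le^{2\Lambda}/\eta)^2\rceil$ members. For every $v$, this changes the weighted sum of $\mathcal K(\xi,\xi^v)$ by a relative error of at most $e^{2\Lambda}/\sqrt N\le\eta/(4L)$. Since $\pi_q\ge0$, the weighted sum of $X_t$ changes by at most the same relative error.

Extending all prefixes by one round preserves the total exactly. Alternating extension and herding thus computes the finite sum within a factor $e^{\pm\eta/2}$, at the stated cost.

*Derivatives.* Use the expansion in B.5 with $Y_1=2S$, for which there is no truncation error. It expresses $\partial\log Z$ as a linear combination of ratios $Z'/Z\in[0,1]$, with polynomially bounded coefficients. Each $Z'$ is the value of a weighted program of the kind just treated. Inverse-polynomial relative errors in $Z'$ and $Z$ therefore suffice. ∎

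### B.7 Proof of Proposition 1

Fix $t$, and write $a=y_{\le t}$ and $b=y_{>t}$. Let $\tilde p(a,b)$ be the approximation. We may assume it is nonzero, since otherwise $\delta\ge1$.

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $\psi_1,\dots,\psi_d$, with $d\le K$, for the span in $L^1$ of the given functions of $b$. Put

$$R=\frac1d\sum_j|\psi_j|,\qquad \alpha(a)=\|\tilde p(a,\cdot)\|_1 .$$

Then $R$ is a probability density, and $|\tilde p(a,b)|\le K\alpha(a)R(b)$. Also $\int|\alpha(a)-p(a)|\,da\le\delta$, where $p(a)$ is the marginal density of the past.

The pasts with $\alpha(a)>2p(a)$ thus have probability at most $\delta$. For any other past, $p(b\mid a)>4KR(b)$ implies $p(a,b)>2|\tilde p(a,b)|$. Hence $p(a,b)\le2|p(a,b)-\tilde p(a,b)|$, and such pairs have probability at most $2\delta$. ∎

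### B.8 Proofs of Proposition 2 and Corollary 1

**Lemma 5.** *Suppose that for each $t$ there is a matrix $\Gamma\succeq0$ such that*

$$\log\det(I+\Gamma)\le a\qquad\text{and}\qquad\Pr\big[m_t^\top(I+\Gamma)^{-1}m_t>b\big]\le\delta/2 .$$

*Then (2) holds with $K=(2|Q|/\delta)\,e^{a/2+b}$.*

*Proof.* Let $R_t$ be the average over $q\in Q$ of the densities of $\Psi_{t,q}^{-1}(z)$, where $z\sim\mathcal N(0,I+\Gamma)$. Write $m=m_t$, $\xi=z_t-m$ and $A=(I+\Gamma)^{-1}\preceq I$. Keeping only the term $q=q_t$ in $R_t$, we get

$$
\begin{aligned}
\log\frac{p(y_{>t}\mid y_{\le t})}{R_t(y_{>t})}
&\le\log|Q|+\frac a2-\frac{|\xi|^2}2+\frac{(m+\xi)^\top A(m+\xi)}2\\
&\le\log|Q|+\frac a2+\frac{m^\top Am}2+m^\top A\xi .
\end{aligned}
$$

Given the past, $m^\top A\xi$ is a centred Gaussian with variance at most $m^\top Am$. Apply Markov's inequality to its exponential. It exceeds $\frac12m^\top Am+\log(2/\delta)$ with probability at most $\delta/2$. A union bound completes the proof. ∎

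Below, the subscripts $\mathrm p$ and $\mathrm f$ denote the index sets $\{1,\dots,t\}$ and $\{t+1,\dots,L\}$. From the definition of $z_t$ and from (1),

$$z_t=W_{\mathrm{ff}}\big(y_{\mathrm f}-\mu_{\mathrm f}-H_{\mathrm{ff}}u_{\mathrm f}\big)=W_{\mathrm{ff}}\big(g_{\mathrm f}-\mu_{\mathrm f}+H_{\mathrm{fp}}u_{\mathrm p}\big),\qquad m_t=\mathbb E[z_t\mid y_{\mathrm p}].$$

*Proof of Proposition 2(1).* The vector $y_{\mathrm f}-H_{\mathrm{ff}}u_{\mathrm f}$ is an affine function of the state $x$ after round $t$, plus later noise. Hence $m_t$ lies in a fixed subspace of dimension at most $n+1$. Also $\mathbb E|m_t|^2\le\mathrm{poly}(|P|,S)$.

Let $\Gamma$ be $2\,\mathbb E|m_t|^2/\delta$ times the orthogonal projection onto this subspace. By Markov's inequality, Lemma 5 applies with $b=1$ and $a=O(n\log(|P|S/\delta))$. ∎

*Proof of Proposition 2(2).* The vectors $y_{\mathrm p}$ and $g_{\mathrm p}$ determine each other. Hence $m_t=m'+m''$, where

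$$m'=W_{\mathrm{ff}}\Sigma_{\mathrm{fp}}\Sigma_{\mathrm{pp}}^{-1}(g_{\mathrm p}-\mu_{\mathrm p}),\qquad m''=W_{\mathrm{ff}}H_{\mathrm{fp}}u_{\mathrm p}.$$

Let $\mathcal E_1$ and $\mathcal E_2$ be the two terms in the definition of $\mathcal E$ at this $t$. Since $\|W_{\mathrm{ff}}\|\le1/\sigma$, we have $|m''|^2\le\mathcal E_2$. The vector $m'$ is a centred Gaussian. Since also $\|\Sigma_{\mathrm{pp}}^{-1}\|\le\sigma^{-2}$, its covariance $\Gamma$ satisfies

$$\log\det(I+\Gamma)\le\operatorname{tr}\Gamma\le\mathcal E_1 .$$

Let $\lambda_i\in[0,1)$ be the eigenvalues of $\Gamma(I+\Gamma)^{-1}$, and put $X=m'^\top(I+\Gamma)^{-1}m'$. Then

$$\mathbb E\,e^{X/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le e^{\sum_i\lambda_i/2}\le e^{\mathcal E_1/2}.$$

So $X\le2\mathcal E_1+4\log(2/\delta)$ with probability at least $1-\delta/2$. Moreover, $m_t^\top(I+\Gamma)^{-1}m_t\le2X+2\mathcal E_2$. Apply Lemma 5 with $a=\mathcal E$ and $b=4\mathcal E+8\log(2/\delta)$. ∎

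*Proof of Corollary 1.* For part (1), at most $d$ pairs $s\le t<j$ have $j-s=d$. Hence

$$\sum_{s\le t<j}\Sigma_{js}^2\le C^2\sum_{d<L}\frac1d .$$

Also $\sum_{s\le t}|H_{js}|\le3C(j-t)^{-1/2}$. Thus $\mathcal E=O(\log(2L))$, and Theorem 3 applies with a polynomial width.

For part (2) we use Jaffard's theorem [18]: if a boundedly invertible matrix on $\ell^2(\mathbb Z)$ has entries $O((1+|j-s|)^{-2})$, then so does its inverse. For our matrices $\Sigma$, the resulting constant can be chosen to depend only on $C$ and $\sigma$. Otherwise, placing a sequence of counterexamples along the diagonal of one infinite matrix would contradict the theorem.

This decay is preserved by matrix products, so $\|J_{sj}\|=O((1+|j-s|)^{-2})$. Take $\beta=C+1$, enlarging $S$ if necessary. Then $\Lambda=O(\log(2L))$, and Theorem 4 applies. ∎

### B.9 Proof of Proposition 3

Let $O$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$. The program draws $x\sim\mathcal N(0,I_n)$ and reads its $n$ coordinates. It then reads the coordinates of $Ox/\sqrt n$, each with independent standard Gaussian noise. All outputs are zero, and the tests are arbitrary. We have

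$$\Sigma=\begin{pmatrix}I&O^\top/\sqrt n\\ O/\sqrt n&(1+1/n)I\end{pmatrix}\succeq\tfrac12I .$$

The nonzero off-diagonal entries are $\pm1/n$. This gives the decay condition with $C=2$, and it gives $\mathcal E\le4$.

The lower bound is an argument of the kind used for common information [15]. Put $b=\operatorname{sign}(Oy_{\le n})$ and $b'=\operatorname{sign}(y_{>n})$. Under $p$, each of these vectors is uniform on $\{\pm1\}^n$, and

$$\mathbb E\,b\cdot b'=\frac{2n}\pi\arcsin\frac1{\sqrt{n+1}}\ge\frac{\sqrt n}2 .$$

Now consider an abstraction with $K$ states and error at most $1/n$. Under it, $\mathbb E\,b\cdot b'\ge\sqrt n/2-1$. By Fano's inequality, applied to an optimal coupling with a uniform vector, the entropies of $b$ and $b'$ are each at least $n\log2-2$.

Let $X$ be the abstract state after $n$ rounds. Put $\alpha=\mathbb E[b\mid X]$ and $\alpha'=\mathbb E[b'\mid X]$. By subadditivity and Pinsker's inequality, the entropy of $b$ given $X$ is at most $n\log2-\frac12\mathbb E|\alpha|^2$. Conditioning on $X$ lowers entropy by at most $\log K$. Therefore

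$$\tfrac12\mathbb E|\alpha|^2\le\log K+2,$$

and the same holds for $\alpha'$. Since $b$ and $b'$ are independent given $X$,

$$\frac{\sqrt n}2-1\le\mathbb E\,\alpha\cdot\alpha'\le2\log K+4 .$$

This is the claimed bound. ∎

### B.10 Proof of Proposition 4

We use the following theorem of Williams [19]. Suppose that, for every $d$, the acceptance probability of circuits with $r$ inputs and $r^d$ gates can be approximated within $1/6$ in deterministic time $2^r/r^{\omega(1)}$. Then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

Take a NAND circuit with $r$ inputs and $L$ nodes in all, and encode true by $+1$. The program has one round for each node, in topological order. Each round stores the sign of its reading in a variable. An input node reads a standard Gaussian. A gate with arguments $x_i,x_j$ reads $L(1-x_i-x_j)$ plus a standard Gaussian. The program observes that the output node is positive. Its size and scale are polynomial in $L$.

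Except with probability $Le^{-L^2/2}$, every gate is evaluated correctly. So $Z$ differs from the acceptance probability by at most this amount.

The conditional law of the future readings depends only on the stored signs. When no gate has failed, these take at most $2^r$ values. Let $R_t$ be the average of the corresponding conditional densities. Then (2) holds with $K=2^r$ at level $Le^{-L^2/2}$, which is below $(|P|S)^{-c}$ for large $L$.

The assumed machine would therefore approximate the acceptance probability within $1/6$ in time $2^{o(r)}\mathrm{poly}(L)$, and the theorem of Williams applies. ∎
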